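# Identification of Correlated Frailty Models without Covariates via Higher-order Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether duration dependence can be separated from unobserved heterogeneity when several durations have correlated frailties built from independent additive components. The standard identification results require covariates, identical frailties, or a parametric frailty law.

We determine the identified set without these assumptions. The number, loadings and laws of the components are unknown, each duration has an arbitrary additional hazard of its own, and follow-up may be arbitrarily short. We assume only that the lower endpoint of each component is not an isolated point of its support. A connected model is then identified unless every component is gamma distributed and shared by exactly two durations. In that case we list all observationally equivalent models. The proof extends the pairwise cumulant method for dependent latent variables to cumulants observed through unknown time changes.

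## 1 Introduction

A population hazard may fall because each individual's hazard falls, or because frail individuals leave first. The mixed proportional hazard model [16, 25] describes both effects by multiplying a baseline hazard by a latent frailty. Elbers and Ridder [6] identified this model using covariates and a finite frailty mean. Heckman and Singer [8] replaced the mean by a tail condition, and Ridder [22] showed that some such restriction is necessary.

Several durations per unit can replace covariates. If two durations have the same frailty, their joint law determines the frailty law and both baselines [9, 18]. However, relatives do not have identical frailties, and a person's frailty may change between spells. For distinct frailties with an unrestricted joint law, the theorem of Honoré [9] again requires covariates and finite means.

Correlated frailty models therefore write each frailty as a sum of independent components, some of which are shared. Yashin, Vaupel and Iachine [28] used this construction for twins. Petersen [20] and Korsgaard and Andersen [15] extended it to families, and Parner [19] developed its likelihood theory. These works assume gamma components. The bivariate gamma model is known to be identified without covariates [11, 27]; see also [10, 26]. To our knowledge, it has remained open whether general additive models are identified without covariates once the parametric assumption is removed.

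The corresponding problem for linear measurements is well understood. Geary [7] and Reiersøl [21] showed that non-Gaussianity identifies a linear relation observed with error, and Kagan, Linnik and Rao [12] treated any number of components. Cai, Gao and Hara [4] recently recovered causal graphs among dependent latent variables, some of which have only one observed child. They use the fact that the cross-cumulants of two indicators involve only their confounders. They compare what different pairs imply about the same variable, and remove latent sources one at a time. Related cumulant methods [5, 24] also assume that the observations are linear in the latent variables.

A duration is likewise the only observed child of its frailty. Moreover, the joint log-survival function is a cumulant generating function of the frailties. However, each of its arguments passes through an unknown cumulative hazard, so the linear identities cannot be applied directly.

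### 1.1 Contributions

We adapt the pairwise approach of [4] to these unknown time changes and obtain the following results.

1. We describe every model that is observationally equivalent to a given additive frailty model (Theorem 3.8). No moment or differentiability condition is needed.
2. We show that one non-gamma component, or one component shared by three durations, identifies the whole model. Within the classical additive class there is no exception at all (Corollary 3.9).
3. When the frailties follow a linear directed acyclic graph (DAG), we give an explicit top-down procedure for the baselines and the graph.

Thus, with unknown time changes, the gamma law plays the exceptional role that the Gaussian law plays in Reiersøl's theorem. We have not been able to consult the report [11], and claim no priority for the classical case of two durations with one shared component.

Section 2 introduces the model, and Section 3 develops the identification argument. Section 4 gives non-identifiable examples. Section 5 applies the result to signal-dependent measurement error, and Section 6 concludes. Proofs are in the Appendices.

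## 2 Preliminaries

### 2.1 Additive Frailty Models

Let $T_1,\dots,T_p$ be the durations of $p\ge2$ members, such as relatives or successive spells. Member $i$ has shared frailty $L_i=\sum_{h=1}^q m_{ih}\epsilon_h$. Given $\epsilon=(\epsilon_1,\dots,\epsilon_q)$, the durations are independent and

$$
P(T_i>t\mid\epsilon)=\exp\{-L_iH_i(t)-R_i(t)\},\qquad 0\le t<\tau_i. \tag{2.1}
$$

Here $H_i$ is the cumulative baseline hazard and $R_i$ is a cumulative individual hazard. The end of follow-up is $\tau_i\in(0,\infty]$.

We call the model **classical** if $R_i=-\log E\,e^{-e_iH_i}$ for some random variables $e_i\ge0$. This is the usual correlated frailty model, with total frailty $L_i+e_i$. A general $R_i$ also allows background risks and individual frailties that vary over time.

Write $m_h=(m_{1h},\dots,m_{ph})^\top$. Following [4], let $\mathrm{Conf}(i,j)=\{h:m_{ih}m_{jh}>0\}$. The **dependence graph** joins $i\neq j$ when $\mathrm{Conf}(i,j)\ne\emptyset$. All models considered satisfy the following assumptions.

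- **A1.** The $\epsilon_h$ are independent and nonnegative. Each $m_h\in[0,\infty)^p$ has at least two positive entries, and no two of these vectors are proportional.
- **A2.** $P(0<\epsilon_h<\delta)>0$ for every $h$ and every $\delta>0$.
- **A3.** On $[0,\tau_i)$, $H_i$ is continuous and strictly increasing, and $R_i$ is right-continuous and nondecreasing. Both are finite and vanish at zero.
- **A4.** The dependence graph is connected.

The conditions on $m_h$ are normalizations: proportional components can be merged, and unshared ones can be moved into $R_i$. A positive lower endpoint of $\epsilon_h$ can also be moved into the $R_i$. Hence A2 only requires that this endpoint not be isolated in the support. It covers all continuous laws, as well as compound Poisson sums of gamma variables. If A4 fails, each connected component with at least two members can be treated separately.

The data determine $S(t)=P(T_1>t_1,\dots,T_p>t_p)$ on the window $\prod_i[0,\tau_i)$. With $\psi_h(u)=\log E\,e^{-u\epsilon_h}$, we have

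$$
\log S(t)=\sum_{h=1}^q\psi_h\Big(\sum_{i=1}^p m_{ih}H_i(t_i)\Big)-\sum_{i=1}^pR_i(t_i). \tag{2.2}
$$

**Definition 2.1.** Models $\mathcal M$ and $\tilde{\mathcal M}$ are *observationally equivalent* if $S=\tilde S$ on the window. They are *equal up to scale* if $q=\tilde q$ and, after relabeling the components, there are $c_i,d_h>0$ such that

$$
\tilde H_i=c_iH_i,\qquad \tilde R_i=R_i,\qquad \tilde\epsilon_h\overset{d}{=}d_h\epsilon_h,\qquad \tilde m_{ih}=\frac{m_{ih}}{c_id_h}.
$$

A model is *identified* if every observationally equivalent model equals it up to scale.

### 2.2 Cumulants

Conditioning on survival reweights the law of $\epsilon_h$ by $e^{-u\epsilon_h}$ for some $u\ge0$. The $n$-th cumulant of the reweighted law is $(-1)^n\psi_h^{(n)}(u)$. It is finite for $u>0$, even if $\epsilon_h$ has no moments. Let $\mu_h=-\psi_h'$ be the mean among survivors.

**Lemma 2.2.** *The function $\psi_h$ is continuous on $[0,\infty)$ and real-analytic on $(0,\infty)$, where $\mu_h>0$ and $\psi_h''>0$. For every $a\ge0$,*

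$$
\mu_h(u)\to0\quad\text{and}\quad\frac{\mu_h(u+a)}{\mu_h(u)}\to1\qquad(u\to\infty).
$$

## 3 Proposed Method

The argument has three stages. Stage I isolates the confounders of each pair and compares the time changes that different pairs allow. Stage II uses higher-order cumulants to show that a nonlinear time change forces gamma components. Stage III recovers the latent structure.

Throughout, $\mathcal M$ and $\tilde{\mathcal M}$ are observationally equivalent, and $g_i=\tilde H_i\circ H_i^{-1}$.

### 3.1 Stage I: Isolating the Confounders of a Pair

Fix $i\ne j$ and define

$$
\Phi(a,b)=\sum_{h\in\mathrm{Conf}(i,j)}\psi_h(m_{ih}a+m_{jh}b),\qquad D(a,b)=\Phi(a,b)-\Phi(a,0)-\Phi(0,b).
$$

By (2.2), the marginal survival functions satisfy

$$
\log\frac{S_{ij}(s,t)}{S_i(s)S_j(t)}=D(H_i(s),H_j(t)).
$$

The individual hazards and all other components cancel. If $\mathrm{Conf}(i,j)\neq\emptyset$, then $\partial_a\partial_bD>0$. Hence the two models have the same dependence graph, and on each of its edges

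$$
D(a,b)=\tilde D(g_i(a),g_j(b)). \tag{3.1}
$$

**Lemma 3.1.** *Each $g_i$ has a unique extension to an increasing homeomorphism $[0,\alpha_i)\to[0,\tilde\alpha_i)$ that is analytic with positive derivative on $(0,\alpha_i)$ and satisfies $\max(\alpha_i,\tilde\alpha_i)=\infty$. Equation (3.1) holds on $[0,\alpha_i)\times[0,\alpha_j)$.*

We call member $i$

- *neutral* if $\alpha_i=\tilde\alpha_i=\infty$;
- *bounded* if $\tilde\alpha_i<\infty$;
- *explosive* if $\alpha_i<\infty$.

By uniqueness, every pair containing $i$ assigns it the same type.

**Theorem 3.2.** *Either every $g_i$ is linear, or every edge joins a bounded member to an explosive member. In the second case the dependence graph is bipartite, and every component of either model is shared by exactly two members.*

### 3.2 Stage II: Identifying the Baseline Hazards

Consider an edge in the second case. Equation (3.1) yields a function $Q(x,y)$ that is a cumulant generating function in $x$ under $\mathcal M$, and in $y$ under $\tilde{\mathcal M}$. We show that the $n$-th cumulant in the first interpretation is $O(y^n)$, and in the second is $O(x^n)$. Therefore $Q$ depends only on $xy$.

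It follows that selection changes the scale of the shared frailty but not its shape. For a single frailty this is a familiar property of the gamma law [1, 10]. Here it forces each confounder separately to be gamma.

**Theorem 3.3.** *Suppose that some $g_i$ is nonlinear. Then there are $c_i>0$ and $\theta_i\neq0$ such that:*

1. *$g_i(a)=c_i\,a/(1-a/\theta_i)$ for every $i$;*
2. *$\theta_i\theta_j<0$ on every edge;*
3. *every $\epsilon_h$ is gamma distributed with rate $-m_h^\top\theta$.*

### 3.3 Stage III: Identifying the Latent Structure

Once the baselines are known, the uniqueness argument for linear structures [12] applies.

**Theorem 3.4.** *If every $g_i$ is linear, then $\mathcal M$ and $\tilde{\mathcal M}$ are equal up to scale.*

Stages I and II use analytic continuation beyond the window. For a pair with one confounder there is also a local formula. Cai et al. [4] obtain a ratio of loadings by dividing two fourth-order cross-cumulants. The following statistic is a version of that ratio that tolerates unknown time changes.

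For the rest of this subsection, assume that each $H_i$ is twice continuously differentiable on $(0,\tau_i)$, with $\lambda_i=H_i'>0$. Put $\Lambda=\log S-\sum_i\log S_i$ and

$$
C_{ij}=\partial_i\partial_j\Lambda,\qquad K_{ij}=\frac{\partial_i\partial_j\log C_{ij}}{C_{ij}},\qquad \rho_{ij}=\frac{\partial_jK_{ij}}{\partial_iK_{ij}}. \tag{3.2}
$$

**Proposition 3.5.** *If $\mathrm{Conf}(i,j)=\{h\}$ and $\epsilon_h$ is not gamma distributed, then on a dense open subset of the window,*

$$
\rho_{ij}(t)=\frac{m_{jh}\lambda_j(t_j)}{m_{ih}\lambda_i(t_i)}.
$$

We extend $\rho_{ij}$ by continuity. A similar elimination of unknown transformations by differentiation is used for post-nonlinear causal models in [29].

Now suppose that the frailties of successive spells satisfy $V=AV+\epsilon$, where $A$ is nonnegative and strictly lower triangular. The disturbance of a sink affects one duration and is absorbed into its individual hazard. Every other node $h$ gives a component whose loading vector is the $h$-th column of $M=(I-A)^{-1}$.

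A latent source is the only confounder of any dependent pair that contains it. The top-down removal of [4] can therefore be combined with (3.2). Fix an interior point $t^0$ of the window and normalize $\lambda_i(t_i^0)=1$.

**Algorithm 1: Recovering the baselines and the latent DAG**

1. Set $M=I$ and $\Lambda=\log S-\sum_i\log S_i$.
2. For $h=1,\dots,p-1$, compute $J=\{j>h:C_{hj}\not\equiv0\}$ from the current $\Lambda$. If $J\neq\emptyset$:
   - For $j\in J$, set $m_{jh}=\rho_{hj}(t_h^0,t_j^0)$, $\lambda_j(t)=\rho_{hj}(t_h^0,t)/m_{jh}$ and $\lambda_h(t)=m_{jh}/\rho_{hj}(t,t_j^0)$.
   - Put $u_h=H_h+\sum_{j\in J}m_{jh}H_j$, and read off $\psi_h''(u_h)=C_{hj}/(m_{jh}\lambda_h\lambda_j)$ for any $j\in J$.
   - Subtract $f(u_h)$ from $\Lambda$, where $f$ is any function with $f''=\psi_h''$.
3. Return $\lambda_1,\dots,\lambda_p$ and $A=I-M^{-1}$.

**Theorem 3.6.** *If no disturbance of a non-sink is gamma distributed, Algorithm 1 returns the true baselines and the true $A$.*

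### 3.4 Summary

It remains to describe the models that Theorem 3.3 permits.

**Definition 3.7.** Suppose that every component of $\mathcal M$ is gamma distributed and shared by exactly two members. Rescale $\epsilon_h$ to have rate one, denote its shape by $\nu_h$, and put $\bar\nu_i=\sum_{h:m_{ih}>0}\nu_h$. A vector $\theta\in\mathbb R^p$ is *admissible* if:

1. $m_h^\top\theta=-1$ for every $h$, and $\theta_i\theta_j<0$ on every edge;
2. whenever $\theta_i>0$, we have $H_i<\theta_i$ on $[0,\tau_i)$, and $R_i+\bar\nu_i\log(1-H_i/\theta_i)$ is nondecreasing there.

The model $\mathcal M_\theta$ has the same component laws and the same zero loadings as $\mathcal M$. Its other parameters are

$$
H_i^\theta=\frac{H_i}{1-H_i/\theta_i},\qquad m_{ih}^\theta=m_{ih}+\frac1{\theta_i}\ \ (m_{ih}>0),\qquad R_i^\theta=R_i+\bar\nu_i\log\Big(1-\frac{H_i}{\theta_i}\Big).
$$

For all other models $\mathcal M$, no vector is admissible.

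**Theorem 3.8.** *Under A1–A4, the models observationally equivalent to $\mathcal M$ are, up to scale, exactly $\mathcal M$ and the models $\mathcal M_\theta$ with $\theta$ admissible. In particular, $\mathcal M$ is identified if and only if it has no admissible vector.*

**Corollary 3.9.** *A model is identified if any of the following holds:*

- *(a) some component is not gamma distributed;*
- *(b) the dependence graph has an odd cycle, as it does when three members share a component;*
- *(c) two adjacent members both have cumulative baselines that are unbounded on the window.*

*Moreover, two observationally equivalent models are equal up to scale if:*

- *(d) both are classical; or*
- *(e) some adjacent pair has proportional baselines in both models.*

Part (d) answers the question of Section 1 for the usual correlated frailty model. The gamma assumption is not needed, and neither is knowledge of the design.

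## 4 Non-identifiable Examples

**Example 4.1 (A continuum of models).** Take the correlated gamma model of [28], with $m_1=(1,1)^\top$, shared shape $\nu$, $H_i(t)=t$ and $R_i(t)=\nu'\log(1+t)$, where $\nu'>0$. Let follow-up end at $\tau<\infty$. The vector $\theta=(\alpha,-1-\alpha)$ is admissible for every $\alpha\ge\tau+(1+\tau)\nu/\nu'$.

The true baseline hazards are constant. Those of $\mathcal M_\theta$ are $(1-t/\alpha)^{-2}$, which increases, and $(1+t/(1+\alpha))^{-2}$, which decreases. Thus the standard gamma model loses identification when individual hazards are unrestricted and the two baselines may differ.

**Example 4.2 (Exactly two models).** Take two standard exponential components with loadings $(1,2)^\top$ and $(2,3)^\top$. Let $H_i(t)=t$, $R_i(t)=4t$ and $\tau_i=1/2$. The only admissible vector is $(1,-1)$. The second model has loadings $(2,1)^\top$ and $(3,2)^\top$, and cumulative baselines $t/(1-t)$ and $t/(1+t)$.

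**Example 4.3 (A2 cannot be dropped).** Let two members share one Poisson component of mean $2$, with $R_i=0$. Then $\log S=2(e^{-H_1-H_2}-1)$. Define $\tilde H_1$ by $2e^{-H_1}=e^{-\tilde H_1}+e^{-2\tilde H_1}$. We obtain

$$
\log S=(e^{-\tilde H_1-H_2}-1)+(e^{-2\tilde H_1-H_2}-1).
$$

This is a classical model with two Poisson components and a non-proportional baseline. The ambiguity persists under complete follow-up.

## 5 Application to Signal-dependent Measurement Error

Causal discovery from noisy indicators usually assumes that the error is additive and independent of the signal [4, 30], or that the measurement mechanism is known [23]. Neither is natural for counts with unknown capture and amplification.

Let $X_i=Y_i(L_i)+e_i$. Here $Y_i$ is a nonzero subordinator with unknown law, $e_i\ge0$ is arbitrary, and all the $Y_i$, $e_i$ and $\epsilon_h$ are independent. A pure drift gives a linear indicator. A compound Poisson process gives Poisson sampling followed by random amplification.

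The function $\log E\,e^{-t^\top X}$ has the form (2.2), where $H_i$ is the Laplace exponent of $Y_i$ and $R_i(t)=-\log E\,e^{-te_i}$. These functions satisfy A3, so Corollary 3.9 gives the following result.

**Corollary 5.1.** *Assume A1, A2, A4, and either (a) or (b) of Corollary 3.9. Then the law of $X$ determines, up to scale, the loadings and the laws of all $\epsilon_h$, $Y_i$ and $e_i$.*

## 6 Conclusion

We determined the identified set of additive frailty models without covariates. Under A1–A4, the only ambiguity is a fractional linear change of the baselines, and it occurs only in bipartite models whose components are all gamma.

These are population results, and we give no estimator or convergence rate. The general proof uses analytic continuation and Algorithm 1 uses high-order derivatives, so estimation may be difficult, especially near the gamma family. A classification for components that violate A2 also remains open.

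## A Auxiliary Lemmas

The first two lemmas are classical; see [12] and [2, 13], respectively.

**Lemma A.1.** *Let $v_1,\dots,v_n$ be nonzero and pairwise non-proportional. If smooth functions satisfy $\sum_lf_l(v_l^\top a)=0$ on an open box, then each $f_l$ is a polynomial on the corresponding interval.*

*Proof.* Fix $l$. For each $l'\neq l$, differentiate in a direction orthogonal to $v_{l'}$ but not to $v_l$. What remains is $f_l^{(n-1)}=0$. ∎

**Lemma A.2.** *Let $F$ be continuous on $[0,x_0]\times[0,y_0]$, and let $x_1>x_0$ and $y_1>y_0$. Suppose that every $F(\cdot,y)$ extends holomorphically to $\{\operatorname{Re}z<x_1\}$ and every $F(x,\cdot)$ to $\{\operatorname{Re}z<y_1\}$, all with modulus at most $B$. Then $F$ extends holomorphically to a complex neighborhood of the closed rectangle.*

*Proof.* Rescale both intervals to $[-1,1]$. For some $\varrho>1$, both half-planes contain the Bernstein ellipse with parameter $\varrho$. A function that is holomorphic and bounded by $B$ in this ellipse has $n$-th Chebyshev coefficient at most $2B\varrho^{-n}$ in modulus [14, Theorem 8.1]. Applying this in either variable, the double Chebyshev coefficients satisfy

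$$
|c_{nl}|\le4B\min(\varrho^{-n},\varrho^{-l})\le4B\varrho^{-(n+l)/2}.
$$

The double series therefore converges uniformly on any product of ellipses with parameter less than $\varrho^{1/2}$. Its sum equals $F$ on the rectangle, by completeness and continuity. ∎

**Proof of Lemma 2.2.** Continuity and analyticity are standard [17]. Positivity holds because $\epsilon_h$ is nonnegative and, by A2, nondegenerate.

Let $\pi$ be a finite measure on $[0,\infty)$ with $0$ in its support, and let $\hat\pi$ be its Laplace transform. The probability measure $e^{-ux}\pi(dx)/\hat\pi(u)$ gives $[\delta,\infty)$ mass at most $e^{-u\delta/2}\pi([0,\infty))/\pi([0,\delta/2])$. It thus concentrates at zero as $u\to\infty$, and $\hat\pi(u+a)/\hat\pi(u)\to1$.

By A2, this applies to the law $\pi_1$ of $\epsilon_h$ and to $\pi_2(dx)=xe^{-x}\pi_1(dx)$. Since $\mu_h(u)=\hat\pi_2(u-1)/\hat\pi_1(u)$, the ratio limit follows. Finally, $\mu_h(u+1)\le\psi_h(u)-\psi_h(u+1)\to0$. ∎

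For an edge $\{i,j\}$, write $\Phi_{12}=\partial_a\partial_b\Phi$ and

$$
N(a,b)=-\partial_a\Phi(a,b)=\sum_{h\in\mathrm{Conf}(i,j)}m_{ih}\,\mu_h(m_{ih}a+m_{jh}b)=\int_b^\infty\Phi_{12}(a,v)\,dv.
$$

Lemma 2.2 and the monotonicity of $\mu_h$ give

$$
N(a,b)/N(a',b)\to1\qquad(b\to\infty), \tag{A.1}
$$

uniformly for $a,a'$ in bounded subsets of $[0,\infty)$.

## B Proofs for Section 3.1

### B.1 Proof of Lemma 3.1

Choose a neighbor $j$ of $i$ and a value $b_1>0$ in the range of $H_j$. Put $P(a)=D(a,b_1)$ and $\tilde P(a)=\tilde D(a,g_j(b_1))$. Both functions are continuous on $[0,\infty)$, vanish at zero, and are analytic with positive derivative on $(0,\infty)$.

By (3.1), $g_i=\tilde P^{-1}\circ P$ on the range of $H_i$. Let $\ell=\min\{P(\infty),\tilde P(\infty)\}$. The same formula extends $g_i$ with $\alpha_i=P^{-1}(\ell)$ and $\tilde\alpha_i=\tilde P^{-1}(\ell)$, and at least one of these is infinite.

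Any two extensions as in the lemma agree on their common domain, by analyticity. If one domain were shorter, that extension would diverge at a point where the other is finite. This proves uniqueness. Both sides of (3.1) are analytic on $(0,\alpha_i)\times(0,\alpha_j)$, so the identity extends. ∎

Differentiating (3.1) gives

$$
\Phi_{12}(a,b)=\tilde\Phi_{12}(g_i(a),g_j(b))\,g_i'(a)\,g_j'(b). \tag{B.1}
$$

### B.2 Proof of Theorem 3.2

Let $\{i,j\}$ be an edge.

*Case 1: $j$ is neutral.* We have $D(a,\infty)-D(a,b)=\int_0^aN(\xi,b)\,d\xi$. By (A.1), for $a,a'\in(0,\alpha_i)$,

$$
\lim_{b\to\infty}\frac{D(a,\infty)-D(a,b)}{D(a',\infty)-D(a',b)}=\frac a{a'}.
$$

Since $g_j(b)\to\infty$, equation (3.1) shows that the same limit equals $g_i(a)/g_i(a')$. Hence $g_i$ is linear, and $i$ is neutral too. Repeating the argument along the edges, in both directions, shows by A4 that all the $g_l$ are linear.

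*Case 2: $i$ and $j$ are both bounded.* For $a,b\ge1$, the point $(g_i(a),g_j(b))$ stays in a compact subset of $(0,\infty)^2$. There $\tilde\Phi_{12}$ is bounded above and away from zero. Integrating (B.1) in $b$ shows that $N(a,b)$ lies between two positive constant multiples of $g_i'(a)(\tilde\alpha_j-g_j(b))$. Thus, for some constant $B$,

$$
\frac{N(a,b)}{N(1,b)}\le B\,\frac{N(a,1)}{N(1,1)}\qquad(a,b\ge1).
$$

As $b\to\infty$, the left side tends to one. As $a\to\infty$, the right side tends to zero. This case is therefore impossible. Exchanging the two models shows that $i$ and $j$ cannot both be explosive.

If some $g_l$ is nonlinear, Case 1 shows that no member is neutral. By Case 2, every edge then joins a bounded member to an explosive one. The graph has no triangle, so no component is shared by three members. ∎

## C Proof for Section 3.2

### C.1 Proof of Theorem 3.3

By Theorem 3.2, each edge has an explosive end $i$ and a bounded end $j$. Fix an edge, and let sums over $h$ run through $\mathrm{Conf}(i,j)$. Put $\alpha=\alpha_i$ and $\beta=\tilde\alpha_j$. For $0<a<\alpha$ and $b>0$, write

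$$
\tilde a=g_i(a),\qquad x=\alpha-a,\qquad y=\beta-g_j(b).
$$

Thus $x\to0$ corresponds to $\tilde a\to\infty$, and $y\to0$ corresponds to $b\to\infty$. Integrating (B.1) over $(a,\alpha)\times(b,\infty)$ gives

$$
Q(x,y):=\Phi(\alpha-x,b)-\Phi(\alpha,b)=\tilde\Phi(\tilde a,\beta-y)-\tilde\Phi(\tilde a,\beta). \tag{C.1}
$$

Let $u_h=m_{ih}\alpha+m_{jh}b$, and let $E_b$ denote expectation after reweighting each $\epsilon_h$ by $e^{-u_h\epsilon_h}$. With $U=\sum_hm_{ih}\epsilon_h$, the first expression in (C.1) is

$$
Q(x,y)=\log E_b\,e^{xU}.
$$

Exchanging both the two models and the two members preserves this setting and exchanges $x$ with $y$. We refer to this as *symmetry*. In particular, for fixed $x>0$, $Q(x,\cdot)$ is also the cumulant generating function of a nonnegative, nondegenerate variable.

Let $k_n(b)$ be the $n$-th cumulant of $U$ under $E_b$. Then

$$
k_1=\sum_hm_{ih}\mu_h(u_h),\qquad k_2=\sum_hm_{ih}^2\psi_h''(u_h),\qquad -k_1'=\sum_hm_{ih}m_{jh}\psi_h''(u_h).
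$$

Choose $r\ge1$ with $1/r\le m_{jh}/m_{ih}\le r$ for all $h$. It follows that

$$
k_2/r\le-k_1'\le rk_2. \tag{C.2}
$$

**Step 1: $Q$ is analytic at the origin.** Choose $0<x_0<x_1<\alpha$ and $0<y_0<y_1<\beta$. On $[0,x_1]\times[0,y_1]$, $Q$ is the distribution function of a finite absolutely continuous measure. It is therefore continuous and nondecreasing in each variable, with value zero on the axes.

For $0<y\le y_0$, the function $z\mapsto E_be^{zU}$ is holomorphic on $\{\operatorname{Re}z<x_1\}$ and bounded there by $e^{Q(x_1,y_1)}$. For $y=0$ we use the constant extension $1$. By symmetry, Lemma A.2 applies to $e^Q$. Since $e^{Q(0,0)}=1$, near the origin we have

$$
Q(x,y)=\sum_{n,l\ge1}q_{nl}x^ny^l,\qquad k_n(b)=n!\sum_{l\ge1}q_{nl}y^l. \tag{C.3}
$$

**Step 2: the first two cumulants.** Fix a small $x>0$. The derivative $\partial_yQ(x,0)$ is the mean of a nonnegative, nondegenerate variable, so it is positive. Moreover, $Q(x,y)=\int_0^xN(\alpha-\xi,b)\,d\xi$ and $k_1(b)=N(\alpha,b)$. By (A.1), $Q(x,y)/k_1(b)\to x$ as $y\to0$. Hence

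$$
\partial_yQ(x,0)=x\lim_{y\to0}\frac{k_1(b)}y=q_{11}x.
$$

Thus $q_{11}>0$, and $q_{n1}=0$ for $n\ge2$. By symmetry, $q_{1l}=0$ for $l\ge2$. For large $b$, (C.3) now gives

$$
k_1=q_{11}y,\qquad k_2=O(k_1^2). \tag{C.4}
$$

**Step 3: the higher-order cumulants.** By (C.2) and (C.4), there are $B,b_1>0$ such that $0<(1/k_1)'\le B$ on $[b_1,\infty)$. Put $z=1/(2rBk_1(b))$. Then $rz\le(b-b_1)/2+O(1)$, so $b-rz\ge b_1$ for large $b$. The derivative bound then gives $k_1(b-rz)\le2k_1(b)$.

Also, $u_h-m_{ih}z\ge m_{ih}\alpha+m_{jh}(b-rz)>0$. Since $\mu_h$ is decreasing,

$$
\log E_be^{zU}=\sum_h\{\psi_h(u_h-m_{ih}z)-\psi_h(u_h)\}\le z\,k_1(b-rz)\le\frac1{rB}.
$$

Thus a fixed exponential moment of $U/k_1(b)$ stays bounded as $b\to\infty$. So does each of its moments and cumulants, and therefore $k_n=O(y^n)$ for every $n$.

By (C.3), $q_{nl}=0$ for $l<n$. By symmetry, $q_{nl}=0$ for $n<l$. Hence $Q$ is a function of $xy$ near the origin, and every ratio $k_n/k_1^n$ is constant for large $b$. A nonnegative variable with an exponential moment is determined by its cumulants. Consequently, the law of $U/k_1(b)$ under $E_b$ is the same for all large $b$.

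**Step 4: $1/k_1$ is affine.** Let $\sigma_h=\sup\{v:Ee^{v\epsilon_h}<\infty\}$. Suppose that every $\sigma_h$ is infinite. Then $k_1$ and $k_2$ are positive and analytic for all real $b$, and (C.2) holds there. The identity $k_2=\gamma k_1^2$ from Step 3, with $\gamma>0$, extends to $\mathbb R$. It gives $(1/k_1)'\ge\gamma/r$ on $\mathbb R$, which is impossible for a positive function.

Hence some $\sigma_h$ is finite. By independence,

$$
z^*(b):=\sup\{z:E_be^{zU}<\infty\}=\min_h\frac{\sigma_h+m_{ih}\alpha+m_{jh}b}{m_{ih}}
$$

is finite. For large $b$ it is affine with positive slope. By Step 3, $z^*(b)k_1(b)$ is constant for large $b$. Therefore, for some $b_0\in\mathbb R$ and $c>0$,

$$
y=\frac{k_1(b)}{q_{11}}=\frac c{b-b_0}\qquad\text{for all large }b. \tag{C.5}
$$

**Step 5: each confounder is gamma.** For $a$ just below $\alpha$ and large $b$, Steps 3 and 4 show that $\Phi(a,b)-\Phi(\alpha,b)$ is a function of $(a-\alpha)/(b-b_0)$. It is thus annihilated by $(a-\alpha)\partial_a+(b-b_0)\partial_b$. Put

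$$
w_h=m_{ih}\alpha+m_{jh}b_0,\qquad \chi_h(u)=(u-w_h)\psi_h'(u).
$$

We obtain that $\sum_h\chi_h(m_{ih}a+m_{jh}b)$ depends only on $b$.

Each component is shared by exactly two members. By A1, the vectors $(m_{ih},m_{jh})$ and $(0,1)$ are therefore pairwise non-proportional. Lemma A.1 and analyticity show that each $\chi_h$ is a polynomial on $(0,\infty)$. By Lemma 2.2, $\chi_h(u)$ is $o(u)$ and is negative for large $u$. It is thus a constant $-\nu_h<0$.

This excludes $w_h>0$, since $\chi_h$ would vanish at $w_h$. It also excludes $w_h=0$, since $\psi_h$ is finite and continuous at zero. Hence $w_h<0$ and

$$
\psi_h(u)=-\nu_h\log(1-u/w_h).
$$

So $\epsilon_h$ is gamma distributed with rate $-w_h$, and $b_0<0$.

By analyticity, $\beta-g_j(b)=c/(b-b_0)$ for all $b>0$. As $g_j(0)=0$, the function $g_j(b)$ is a positive multiple of $b/(1-b/b_0)$. By symmetry, $g_i^{-1}(\tilde a)=\alpha\tilde a/(\tilde a-\tilde a_0)$ for some $\tilde a_0<0$. Thus $g_i(a)$ is a positive multiple of $a/(1-a/\alpha)$.

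Finally, define $\theta_l$ as the pole of $g_l$, which does not depend on the chosen edge. On our edge, $\theta_i=\alpha>0$, $\theta_j=b_0<0$ and $w_h=m_h^\top\theta$. ∎

## D Proofs for Sections 3.3 and 3.4

### D.1 Proof of Theorem 3.4

Rescale so that $\tilde H_i=H_i$. By (2.2), the function

$$
\sum_h\psi_h(m_h^\top a)-\sum_l\tilde\psi_l(\tilde m_l^\top a)
$$

is a sum of functions of single coordinates on an open box. These functions are analytic, because the displayed function is. Combine the terms with proportional loading vectors and apply Lemma A.1. By A1, each group has at most one term from each model, and no loading vector lies on a coordinate axis.

By Lemma 2.2, no $\psi_h$ or $\tilde\psi_l$ is a polynomial. Every group therefore has one term from each model. After relabeling, $\tilde m_h=m_h/d_h$, and $\psi_h(u)-\tilde\psi_h(u/d_h)$ is a polynomial on $(0,\infty)$. Its derivative tends to zero at infinity and its value at zero is zero, so it vanishes. Hence $\tilde\epsilon_h\overset d=d_h\epsilon_h$.

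The marginal survival functions then give $\tilde R_i=R_i$. Note that monotonicity of $R_i$ and $\tilde R_i$ was not used. ∎

### D.2 Proof of Proposition 3.5

With $u=\sum_lm_{lh}H_l(t_l)$, we have $C_{ij}=\psi_h''(u)\,m_{ih}\lambda_i\,m_{jh}\lambda_j$. Therefore

$$
K_{ij}=\kappa(u),\qquad \kappa=\frac{(\log\psi_h'')''}{\psi_h''}=\frac{\psi_h''\psi_h^{(4)}-(\psi_h''')^2}{(\psi_h'')^3}.
$$

The formula follows wherever $\kappa'(u)\ne0$. Since $\kappa$ is analytic, it suffices to show that a constant $\kappa$ forces a gamma law.

Write $\psi_h''=v(\mu_h)$, where $v$ is the variance function [3]. From $\mu_h'=-v(\mu_h)$ we obtain $\kappa=v''(\mu_h)$. If $\kappa$ is constant, then $v(\mu)=v_0+v_1\mu+v_2\mu^2$. As $\mu_h\to0$ and $\mu_h'\to-v_0$, we have $v_0=0$. Then $(\log\mu_h)'\to-v_1$, and Lemma 2.2 gives $v_1=0$. Thus $1/\mu_h$ is affine with positive slope. As in Step 5 of Appendix C, $\epsilon_h$ is gamma distributed. ∎

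### D.3 Proof of Theorem 3.6

We claim that, at step $h$, the current $\Lambda$ is the sum of $\psi_l(u_l)$ over the non-sinks $l\ge h$, plus functions of single coordinates. This holds for $h=1$.

Among these $u_l$, only $u_h$ can depend on $t_h$. If $h$ is a sink, then $J$ is empty and the claim carries over. Otherwise $C_{hj}=\psi_h''(u_h)m_{jh}\lambda_h\lambda_j$. Since $A\ge0$, the set $J$ consists of the descendants of $h$. The computation in D.2 gives $\rho_{hj}=m_{jh}\lambda_j/\lambda_h$, so the assignments are correct.

The difference $f-\psi_h$ is affine. Hence $f(u_h)-\psi_h(u_h)$ is a sum of functions of single coordinates, which proves the claim for $h+1$. By A4, every node is a non-sink or a descendant of one, so every baseline is recovered. The column of $M$ for a sink is a unit vector, so $M$ is recovered as well. ∎

### D.4 Proof of Theorem 3.8

Let $\theta$ satisfy condition 1 of Definition 3.7, and let $h$ be shared by $i$ and $j$. Then $m_{ih}^\theta=-m_{jh}\theta_j/\theta_i>0$, and similarly $m_{jh}^\theta=-m_{ih}\theta_i/\theta_j>0$. This invertible linear change preserves non-proportionality. Moreover,

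$$
1+m_{ih}a+m_{jh}b=\Big(1-\frac a{\theta_i}\Big)\Big(1-\frac b{\theta_j}\Big)\Big(1+\frac{m_{ih}^\theta\,a}{1-a/\theta_i}+\frac{m_{jh}^\theta\,b}{1-b/\theta_j}\Big). \tag{D.1}
$$

Indeed, the constant and linear terms agree, and the coefficient of $ab$ on the right is $-(1+m_h^\top\theta)/(\theta_i\theta_j)=0$.

Substitute (D.1) into (2.2), with $\psi_h(u)=-\nu_h\log(1+u)$. Provided that $H_i<\theta_i$ whenever $\theta_i>0$, this expresses $\log S$ in the form (2.2) with the parameters of $\mathcal M_\theta$. If $\theta$ is admissible, $\mathcal M_\theta$ satisfies A1–A4. It is then observationally equivalent to $\mathcal M$, and its baselines are not proportional to those of $\mathcal M$.

Conversely, let $\tilde{\mathcal M}$ be observationally equivalent to $\mathcal M$. If all $g_i$ are linear, Theorem 3.4 applies. Otherwise, Theorems 3.2 and 3.3 give a vector $\theta$ satisfying condition 1, with $\tilde H_i=c_iH_i^\theta$ and with $H_i<\theta_i$ whenever $\theta_i>0$. Apply the argument of D.1 to $\tilde{\mathcal M}$ and the representation obtained from (D.1). They are equal up to scale. In particular, $R_i^\theta=\tilde R_i$ is nondecreasing, so $\theta$ is admissible. ∎

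### D.5 Proof of Corollary 3.9

Each of (a), (b) and (c) rules out an admissible vector. For (b), signs cannot alternate around an odd cycle. For (c), one of the two members would have $H_i<\theta_i<\infty$.

For (d) and (e), suppose that $\tilde{\mathcal M}$ equals some $\mathcal M_\theta$ up to scale.

In case (d), choose $j$ with $\theta_j<0$. Equality of the marginal survival functions gives

$$
E\,e^{-a(L_j+e_j)}=E\exp\Big\{-\frac{c_ja}{1-a/\theta_j}(\tilde L_j+\tilde e_j)\Big\}
$$

on an interval, and hence for all $a>0$ by analyticity. As $a\to\infty$, the left side tends to zero, because $L_j$ has a gamma summand. The right side has a positive limit, which is a contradiction.

In case (e), let $\{i,j\}$ be the pair in question. One of $\tilde H_i/H_i$ and $\tilde H_j/H_j$ is strictly increasing, and the other is strictly decreasing. This contradicts the proportionality of the two baselines in both models. ∎
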